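\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}

\swapnumbers
\newtheorem{proposition}{Proposition}
\newtheorem{example}[proposition]{Example}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{theorem}[proposition]{Theorem}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\hf}{\widehat{f}}
\newcommand{\hg}{\widehat{g}}
\newcommand{\bz}{\overline{z}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf Zero sets of reflected maxmin copulas\\ and the margins of maxmin shock models}\\[8mm]
{\bf Abstract}
\end{center}

{\small\noindent
Reflected maxmin (RMM) copulas, introduced by Ko\v{s}ir and Omladi\v{c} \cite{KoOm}, describe two components on which a common shock acts in opposite directions. Such a copula is built from two functions, while its zero set is bounded by a single curve. We ask which sets occur as zero sets and how much of the copula they retain. We characterize the zero sets with nonempty interior by linear inequalities for their gauge, one for each staircase, together with a condition on the axis-parallel parts of their boundary. We then show that a typical RMM copula, in the sense of Baire category, is the only RMM copula with its zero set, and we give its generators in closed form in terms of that set. We also find the exact joint range of the area of the zero set and the mass of the singular component. Finally, we characterize the pairs of margins of the maxmin model with independent shocks, where the idiosyncratic shocks may be infinite, and show that for a typical triple of shock distributions the two margins determine all three.
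}

\section{Introduction}

By Sklar's theorem any copula can be combined with any margins, so that the margins of a random vector normally say nothing about its dependence (cf.\ \cite{Nels}). This freedom may be lost when the vector is produced by a specific mechanism. The margins and the copula then come from the same ingredients, and one may ask how strongly they constrain each other.

Shock models, which go back to Marshall and Olkin \cite{MaOl,Mars}, are a natural place for this question. Let $Z_1,Z_2,Z_3$ be independent random variables. The first two are the idiosyncratic shocks of two components, and the third is an exogenous shock that acts on both. In the maxmin model of Omladi\v{c} and Ru\v{z}i\'{c} \cite{OmRu} the lifetimes of the components are
\begin{equation}\label{model}
X_1=\max\{Z_1,Z_3\}\quad\mbox{and}\quad X_2=\min\{Z_2,Z_3\}.
\end{equation}
If $F$ and $G$ are their distribution functions (d.f.'s), then the probability that $X_1\le s$ and $X_2>t$ equals $C(F(s),1-G(t))$ for a copula of the form
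\begin{equation}\label{rmm}
C(x,y)=C_{f,g}(x,y)=\max\{0,xy-f(x)g(y)\}.
\end{equation}
These are the reflected maxmin (RMM) copulas of Ko\v{s}ir and Omladi\v{c} \cite{KoOm}. Their asymmetry, multivariate extensions, extreme generators and singular components were later studied in \cite{NonEx,Link,Extr,Sing}.

The truncation in \eqref{rmm} creates a \emph{zero set} $\cZ(C)=\{(x,y)\,;\,C(x,y)=0\}$. It is shown in \cite[Section 3]{KoOm} that the singular component lives on the boundary of this set, and the examples given there exhibit convex, concave and broken boundaries. The zero set is also where the copula meets the margins: since $X_2\le X_1$, it contains the curve $t\mapsto(F(t),1-G(t))$. This leads to the question of the present paper. \emph{Which sets are zero sets of RMM copulas, and how much of the copula can be read off from its zero set?}

The first part is answered in Theorem \ref{thm:main}. The main condition, for a set with nonempty interior, concerns its gauge (Minkowski functional): the alternating sum of the gauge over the corners of any staircase must be at least the width plus the height of that staircase. For the second part one would expect a negative answer, since one curve can hardly encode two functions. Indeed, a copula whose generators satisfy $f'>-1$ and $g'>-1$ almost everywhere always shares its zero set with another RMM copula. Nevertheless, Theorem \ref{thm:typical} shows that outside a set of the first Baire category an RMM copula is determined, among RMM copulas, by its zero set. If that set is the region under the graph of $\gamma$, then the copula is generated by
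\[
f(x)=x\left(\int_0^x\frac{-\gamma'(s)}{\gamma(s)-s\gamma'(s)}\,ds\right)^{-1}-x
\]
and by the function $g$ obtained in the same way from the transposed set. Both results have counterparts for the margins of \eqref{model}.

We have not found this question in the literature. Zero sets of general copulas are the subject of \cite{AmFeUb}, and it is classical that the zero curve of an Archimedean copula is convex \cite[Section 4.3]{Nels}. The generators and the margins of a maxmin model are known to satisfy a compatibility equation, see \cite{OmRu} and \cite[Proposition 2]{OmSk}. That equation is our starting point, and what we add is a study of the existence and uniqueness of its solutions. Kotlarski \cite{Kotl} (see also \cite[Theorem 2.4.1]{Rao}) identified the three shocks in \eqref{model}, under additional assumptions, from the \emph{joint} law of $(X_1,X_2)$, whereas we use only the margins. Hlibiciuc and Leahu \cite{HlLe} recently described the possible margins of the maximum and the minimum of the \emph{same} two independent variables. Their conditions involve two points at a time. For \eqref{model} no fixed number of points suffices.

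In Section \ref{sec:rmm} we recall RMM copulas and encode them by one function along the zero curve. Section \ref{sec:zero} contains the characterization of zero sets. In Section \ref{sec:given} we study the copulas with a given zero set, including sharp bounds for their singular mass, and in Section \ref{sec:stat} we turn to the margins of the shock model.

\section{Reflected maxmin copulas revisited}\label{sec:rmm}

A \emph{generator} is a function $f:[0,1]\to[0,1]$ with the following properties:
\begin{description}
\item[(G1)] $f(0)=f(1)=0$,
\item[(G2)] $\hf(x)=x+f(x)$ is nondecreasing on $[0,1]$,
\item[(G3)] $f^*(x)=f(x)/x$ is nonincreasing on $(0,1]$.
\end{description}
For any two generators, \eqref{rmm} defines a copula \cite[Theorem 3]{KoOm}. It is called an \emph{RMM copula}, and an \emph{SRMM copula} if $f=g$. The three properties imply that $\hf\le1$ and
\begin{equation}\label{lip}
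0\le\hf(x')-\hf(x)\le\frac{x'-x}{x}\quad\mbox{for}\quad 0<x\le x'\le1,
\end{equation}
so that generators are locally Lipschitz on $(0,1]$.

The zero set $\cZ$ of any copula satisfies
\begin{description}
\item[(Z1)] $\cZ$ is a closed subset of the triangle $\{x,y\ge0,\ x+y\le1\}$, it contains the two legs of this triangle, and $(x,y)\in\cZ$ implies $[0,x]\times[0,y]\subseteq\cZ$.
\end{description}
The union of the two legs will be called the \emph{trivial} zero set. It belongs to many RMM copulas, for instance to those with $f(x)=g(x)=cx(1-x)$, $0\le c<1$. Every other set satisfying \textbf{(Z1)} has nonempty interior and will be called a \emph{region}. The \emph{gauge} of a region $\cZ$ is
\[
N(x,y)=\inf\{r>0\,;\,(x/r,y/r)\in\cZ\},\qquad x,y>0.
\]
It is finite, positively homogeneous and nondecreasing in each variable, hence continuous. Moreover, $N(x,y)\ge x+y$, and $N(x,y)\le1$ if and only if $(x,y)\in\cZ$.

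The \emph{zero curve} $\Gamma=\{N=1\}$, denoted by $L_0(C)$ in \cite{KoOm}, may contain horizontal and vertical segments. We therefore parametrize it by $t=\ln(x/y)\in\R$, writing its points as
\[
(u(t),v(t))=\left(\frac1{N(1,e^{-t})},\frac1{N(e^t,1)}\right).
\]
Here $u$ is nondecreasing, $v$ is nonincreasing, and $\ln u-\ln v=t$. So $\ln u$ and $\ln v$ are Lipschitz, and there is a measurable $\theta:\R\to[0,1]$ such that
\[
u'=\theta u\quad\mbox{and}\quad v'=-(1-\theta)v\quad\mbox{a.e.}
\]
The tangent is horizontal if $\theta=1$ and vertical if $\theta=0$. We call $t$ \emph{oblique} if $0<\theta(t)<1$. The curve runs from $(0,b)$ to $(a,0)$, where
\[
a=\lim_{t\to\infty}u(t)\quad\mbox{and}\quad b=\lim_{t\to-\infty}v(t).
\]
The arc with parameters in $[s,t]$ is a \emph{hook} if $(u(t),v(s))\in\cZ$. This means that it is a horizontal segment followed by a vertical one, either of which may be degenerate. Whenever we apply the chain rule or substitute $x=u(t)$, we use the standard fact that $u'=0$ a.e.\ on the preimage under $u$ of a null set, and similarly for $v$.\\

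\textbf{Definition.} Let $T\subseteq\R$ be an interval, let $u:T\to(0,1]$ be nondecreasing, and let $v:T\to(0,1]$ be nonincreasing. A \emph{profile} of $(u,v)$ is a function $z$ on $T$ such that
\begin{description}
\item[(P1)] $u\le z\le1-v$,
\item[(P2)] $z/u$ is nonincreasing and $(1-z)/v$ is nondecreasing,
\item[(P3)] $z$ is nondecreasing.
\end{description}
A profile of a region is a profile of its zero curve. It is \emph{strict} if $z(s)<z(t)$ whenever $s<t$ and the arc $[s,t]$ is not a hook.\\

The profiles of $(u,v)$ form a convex set. A profile of a region satisfies $0\le z(t)-z(s)\le e^{t-s}-1$ for $s\le t$. So it is Lipschitz, and \textbf{(P2)} gives
\begin{equation}\label{speed}
0\le z'\le\min\{\theta z,(1-\theta)(1-z)\}\quad\mbox{a.e.}
\end{equation}

\textbf{Comment.} In the model \eqref{model}, the d.f.\ of the exogenous shock $Z_3$ is a profile of $(F,1-G)$ on the interval where both functions are positive. Formula \eqref{profile} below is the compatibility equation of \cite{OmRu} in this language.

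\begin{lemma}\label{lem:to}
Suppose that the zero set of $C=C_{f,g}$ is a region. Then
\begin{equation}\label{profile}
z=\frac{u}{\hf(u)}=1-\frac{v}{\hg(v)}
\end{equation}
is a strict profile of this region. With $\ell=\ln\frac{z}{1-z}$ we have
\begin{equation}\label{values}
C(u(t),v(s))=u(t)v(s)\left(1-e^{\ell(s)-\ell(t)}\right)\quad\mbox{for}\quad s\le t.
\end{equation}
\end{lemma}

\begin{proof}
A point $(x,y)\in(0,1]^2$ lies in $\cZ(C)$ if and only if $f^*(x)g^*(y)\ge1$. By continuity $f^*(u)g^*(v)=1$ along $\Gamma$, which is the equality of the two expressions in \eqref{profile}. Now \textbf{(P1)} follows from $\hf,\hg\le1$, \textbf{(P2)} from \textbf{(G2)}, and \textbf{(P3)} from \textbf{(G3)}. Since $f^*(u)=e^{-\ell}$ and $g^*(v)=e^{\ell}$, we get \eqref{values}. In particular, $z(s)=z(t)$ implies $(u(t),v(s))\in\cZ(C)$, so $z$ is strict.
\end{proof}

The next lemma gives the converse.

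\begin{lemma}\label{lem:from}
For every strict profile $z$ of a region $\cZ$ there are generators $f$ and $g$ that satisfy \eqref{profile} and $\cZ(C_{f,g})=\cZ$.
\end{lemma}

\begin{proof}
By \textbf{(P2)} and \textbf{(P3)}, $z$ is constant on every interval on which $u$ or $v$ is constant. So \eqref{profile} defines $f$ on the range of $u$, which is $(0,a)$ or $(0,a]$, and $g$ on the range of $v$. Both functions are positive there and satisfy \textbf{(G2)} and \textbf{(G3)}. By \textbf{(P1)} we have $\alpha=\lim_{t\to\infty}u/z\in[a,1]$ and $\beta=\lim_{t\to-\infty}v/(1-z)\in[b,1]$. We obtain generators by putting $f(0)=g(0)=0$ and
\begin{equation}\label{extension}
f(x)=\max\{0,\alpha-x\}\ \mbox{ on }[a,1],\qquad g(y)=\max\{0,\beta-y\}\ \mbox{ on }[b,1].
\end{equation}

Write a point of $(0,1]^2$ as $(x,y)=(ru(t),rv(t))$ with $r=N(x,y)$, and recall that $f^*(u(t))g^*(v(t))=1$. If $r\le1$, then $f^*(x)g^*(y)\ge1$ by \textbf{(G3)}. It remains to exclude this inequality when $r>1$. If it held, $f^*$ would be a positive constant on $[u(t),x]$, and $g^*$ on $[v(t),y]$. By \eqref{extension} this forces $x\le a$ and $y\le b$. For $1<r'<r$ we could then find $t_1<t<t_2$ with $u(t_2)=r'u(t)$ and $v(t_1)=r'v(t)$. So $z(t_1)=z(t)=z(t_2)$, while $N(u(t_2),v(t_1))=r'>1$. This contradicts strictness.
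\end{proof}

\section{Zero sets of reflected maxmin copulas}\label{sec:zero}

We first decide when a profile exists. With Section \ref{sec:stat} in mind we do so for arbitrary $T,u,v$ as in the definition, without assuming continuity.

A \emph{chain} is a sequence $t_0\le t_1\le\dots\le t_{2k}$ in $T$, where $k\ge0$. We write $u_i=u(t_i)$ and $v_i=v(t_i)$, and define the \emph{weights} of the chain by
\begin{equation}\label{weights}
w_0=1,\qquad w_iu_i=w_{i-1}u_{i-1}\ \ (i\mbox{ odd}),\qquad w_iv_i=w_{i-1}v_{i-1}\ \ (i\mbox{ even}).
\end{equation}
Consecutive terms cancel in the alternating sums of $w_iu_i$ and of $w_iv_i$, so that
\begin{equation}\label{alt}
\sum_{i=0}^{2k}(-1)^iw_i(1-u_i-v_i)=\sum_{i=0}^{2k}(-1)^iw_i-w_0v_0-w_{2k}u_{2k}.
\end{equation}

\begin{lemma}\label{lem:chain}
The pair $(u,v)$ has a profile if and only if \eqref{alt} is nonnegative for every chain. In that case there is a profile $\bz$ that dominates every function $z\le1-v$ with property {\rm\textbf{(P2)}}. In particular, $\bz$ is the greatest profile.
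\end{lemma}

\begin{proof}
We use the usual construction of dynamic programming. For $s\le t$ consider the increasing affine maps
\[
U_{s,t}(c)=c\,\frac{u(t)}{u(s)}\quad\mbox{and}\quad V_{s,t}(c)=1-(1-c)\frac{v(t)}{v(s)}.
\]
Property \textbf{(P2)} says that $z(t)\le U_{s,t}(z(s))$ and $z(t)\le V_{s,t}(z(s))$. Given a chain, put $c_0=1-v_0$, and obtain $c_i$ from $c_{i-1}$ by applying $U_{t_{i-1},t_i}$ if $i$ is odd and $V_{t_{i-1},t_i}$ if $i$ is even. Call $c_{2k}$ the value of the chain, and let $\bz(t)$ be the infimum of the values of all chains that end at $t$. By \eqref{weights}, the difference $w_ic_i-w_{i-1}c_{i-1}$ is $0$ for odd $i$ and $w_i-w_{i-1}$ for even $i$. Hence \eqref{alt} equals $w_{2k}(c_{2k}-u_{2k})$, and the condition of the lemma says that $\bz\ge u$.

If $z\le1-v$ satisfies \textbf{(P2)}, then $z(t_i)\le c_i$ by induction, so $z\le\bz$. Thus the existence of a profile implies $\bz\ge u$.

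Conversely, suppose that $\bz\ge u$. Chains with $k=0$ give $\bz\le1-v$, so \textbf{(P1)} holds. Let $s\le t$. Appending the points $t,t$ to a chain that ends at $s$ applies $U_{s,t}$ to its value, and appending $s,t$ applies $V_{s,t}$. This proves \textbf{(P2)}.

For \textbf{(P3)} put $c=\bz(s)\in(0,1)$ and note that all the maps $U$ and $V$ send $[c,\infty)$ into itself. Take a chain that ends at $t$. If $t_0\ge s$, then $c_0\ge1-v(s)\ge c$. Otherwise $t_{i-1}\le s\le t_i$ for some $i$, and the $i$-th map is the composition of two maps of the same type, from $t_{i-1}$ to $s$ and from $s$ to $t_i$. The number reached at $s$ is the value of a chain ending at $s$ (repeat $s$ if $i$ is odd), so it is at least $c$. In both cases $c_{2k}\ge c$, and therefore $\bz(t)\ge\bz(s)$.
\end{proof}

\begin{lemma}\label{lem:ode}
If a region has a profile, then its greatest profile satisfies
\[
\bz\,'=\min\{\theta\bz,(1-\theta)(1-\bz)\}\quad\mbox{a.e.}
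\]
\end{lemma}

\begin{proof}
The function $\Phi(t,c)=\min\{\theta(t)c,(1-\theta(t))(1-c)\}$ is measurable in $t$, $1$-Lipschitz in $c$, and zero at $c=0$. Fix $s$. By Carath\'eodory's existence theorem the problem $y'=\Phi(t,y)$, $y(s)=\bz(s)$, has a locally absolutely continuous solution on $[s,\infty)$. It satisfies $(y/u)'\le0$ and $((1-y)/v)'\ge0$. So the function that equals $\bz$ up to $s$ and $y$ afterwards has property \textbf{(P2)} and does not exceed $1-v$. By Lemma \ref{lem:chain}, $d=\bz-y\ge0$ on $[s,\infty)$. On the other hand, \eqref{speed} gives $d'\le\Phi(t,\bz)-\Phi(t,y)\le d$. Since $d(s)=0$, we get $d=0$. As $s$ was arbitrary, the lemma follows.
\end{proof}

A \emph{staircase} with $n\ge1$ steps is given by numbers $0<x_1\le\dots\le x_n$ and $y_1\ge\dots\ge y_n>0$. One should think of the union of the rectangles $[0,x_i]\times[0,y_i]$. It has outer corners $(x_i,y_i)$, inner corners $(x_i,y_{i+1})$, width $x_n$ and height $y_1$. We can now state the main result of the section.

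\begin{theorem}\label{thm:main}
A region with gauge $N$ is the zero set of an RMM copula if and only if the following two conditions hold:
\begin{description}
\item[(Z2)] for every staircase,
\[
\sum_{i=1}^{n}N(x_i,y_i)-\sum_{i=1}^{n-1}N(x_i,y_{i+1})\ge x_n+y_1;
\]
\item[(Z3)] every arc of the zero curve whose tangent is almost everywhere horizontal or vertical is a hook.
\end{description}
\end{theorem}

\begin{proof}
List the corners of a staircase in the order $Q_0=(x_1,y_1)$, $Q_1=(x_1,y_2)$, $Q_2=(x_2,y_2),\dots,Q_{2n-2}=(x_n,y_n)$, and write $Q_i=w_i\cdot(u(t_i),v(t_i))$ with $w_i=N(Q_i)$. By homogeneity we may assume that $w_0=1$. Then $(t_i)$ is a chain with weights $w_i$, and every chain arises in this way. The right-hand side of \eqref{alt} is the difference of the two sides in \textbf{(Z2)}. By Lemma \ref{lem:chain}, condition \textbf{(Z2)} is thus equivalent to the existence of a profile.

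If the region is the zero set of an RMM copula, it has a strict profile by Lemma \ref{lem:to}, so \textbf{(Z2)} holds. By \eqref{speed} this profile is constant on every arc on which $\theta\in\{0,1\}$ a.e., and strictness yields \textbf{(Z3)}.

Conversely, assume \textbf{(Z2)} and \textbf{(Z3)}. An arc that is not a hook contains a set of oblique parameters of positive measure, and $\bz\,'>0$ a.e.\ on this set by Lemma \ref{lem:ode}. So $\bz$ is strict and Lemma \ref{lem:from} applies.
\end{proof}

There are diagonal sections of RMM copulas that belong to no SRMM copula \cite[Proposition 21 and Example 27]{KoOm}. Part \textbf{(a)} below shows that symmetric zero sets behave differently. Part \textbf{(b)} covers the zero sets of all non-strict Archimedean copulas.

\begin{corollary}
Let $\cZ$ be a region.
\begin{description}
\item[(a)] If $\cZ$ is symmetric and is the zero set of an RMM copula, then it is the zero set of an SRMM copula.
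\item[(b)] If $\cZ\cap(0,1]^2$ is given by $y\le\gamma(x)$ for a convex $\gamma:[0,1]\to[0,1]$, then $\cZ$ is the zero set of an RMM copula.
\item[(c)] The conclusion of {\rm\textbf{(b)}} also holds if $\cZ\cap(0,1]^2$ is a convex set.
\end{description}
\end{corollary}

\begin{proof}
\textbf{(a)} Here $v(t)=u(-t)$. If $z$ is a strict profile, then so are $1-z(-t)$ and the mean of the two. For this mean the construction of Lemma \ref{lem:from} gives $f=g$.

\textbf{(b)} The function $\gamma$ is continuous on $(0,1)$, so $v=\gamma(u)$ and $u$ is strictly increasing. Since $\gamma(1)=0$, the quotient $\gamma(x)/(1-x)$ is nonincreasing. Hence $z=u$ is a strict profile.

\textbf{(c)} Now $N$ is subadditive. Let $P=(x,y)$ and $Q=(x',y')$ with $x\le x'$ and $y\ge y'$. The points $(x,y')$ and $(x',y)$ lie in the cone spanned by $P$ and $Q$ and add up to $P+Q$. So $N(x,y')+N(x',y)\le N(P)+N(Q)$. By induction on $n$, the left-hand side of \textbf{(Z2)} is at least $N(x_n,y_1)\ge x_n+y_1$. The tangent of $\Gamma$ turns monotonically, with horizontal tangents preceding vertical ones, so \textbf{(Z3)} holds too.
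\end{proof}

For $n=1$ condition \textbf{(Z2)} only says that the region lies in the triangle. The whole infinite family of inequalities cannot be replaced by those with a bounded number of steps.

\begin{example}\label{ex:steps}
For every $n$ there is a region that satisfies {\rm\textbf{(Z3)}}, satisfies {\rm\textbf{(Z2)}} for all staircases with at most $n$ steps, and is not the zero set of an RMM copula.
\end{example}

\begin{proof}
Let $1/c=\frac43-\frac1{3n}$, so that $\frac34<c\le1$, and let $S$ be the strip $\frac34<x+y<c$. If the zero curve of a region lies in $S$, then $(x+y)/c\le N(x,y)\le\frac43(x+y)$. For a staircase with $j\le n$ steps the left-hand side of \textbf{(Z2)} is then at least
\[
\frac43(x_j+y_1)-\frac1{3n}\sum_{i=1}^j(x_i+y_i)\ge x_j+y_1 .
\]

Take a periodic zigzag line in $S$ made of horizontal and vertical segments. If it is fine enough, its outer corners in the open quadrant define a staircase $Y$ whose width and height add up to more than $1$. Apply the map $(x,y)\mapsto(x-\varepsilon y,y-\varepsilon x)$ to the zigzag. For small $\varepsilon>0$ the image stays in $S$ and all its segments have finite negative slope, so it bounds a region satisfying \textbf{(Z3)}. The gauge of this region is $1$ at the images of the corners of $Y$. By monotonicity and homogeneity its values at the corners themselves tend to $1$ as $\varepsilon\to0$. So the left-hand side of \textbf{(Z2)} for $Y$ tends to $1$, and \textbf{(Z2)} fails for small $\varepsilon$.
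\end{proof}

\section{RMM copulas with a given zero set}\label{sec:given}

We say that an RMM copula is \emph{determined by its zero set} if no other RMM copula has the same zero set. Since different pairs of generators may give the same copula, the following criterion needs a proof.

\begin{proposition}\label{prop:unique}
An RMM copula with a nontrivial zero set is determined by it if and only if this set has exactly one profile. In that case its generators satisfy $f(x)=1-x$ on $[a,1]$ and $g(y)=1-y$ on $[b,1]$.
\end{proposition}

\begin{proof}
Suppose that $z$ is the only profile. Since $\min\{z,a\}$ and $\max\{z,1-b\}$ are also profiles, we have $1-b\le z\le a$. Let $C_{f,g}$ have the given zero set. Then \eqref{profile} determines $f$ on $(0,a)$ and gives $\hf(a)\ge\lim_{t\to\infty}u/z\ge1$. So $\hf=1$ on $[a,1]$. The same argument applies to $g$.

Suppose now that there is a profile $z\ne\bz$, and put $h=\bz-z$. We saw in the proof of Theorem \ref{thm:main} that $\bz$ is strict. So $z_\varepsilon=\bz-\varepsilon h$ is a strict profile for $0<\varepsilon<1$, and Lemma \ref{lem:from} yields a copula $C_\varepsilon$ with the given zero set. Assume that all the $C_\varepsilon$ coincide. By \eqref{values} the increments of $\ln(z_\varepsilon/(1-z_\varepsilon))$ do not depend on $\varepsilon$. Differentiating in $\varepsilon$, we see that $h/(z_\varepsilon(1-z_\varepsilon))$ does not depend on $t$. Hence $h$ has no zeros, and
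\[
\frac{z_\varepsilon(1-z_\varepsilon)}{h}=\frac{\bz(1-\bz)}{h}+\varepsilon(2\bz-1)-\varepsilon^2h
\]
does not depend on $t$ for any $\varepsilon$. So $\bz$ and $h$ are constant. By \eqref{extension},
\[
\sup\{x\,;\,C_\varepsilon(x,y)<xy\mbox{ for some }y\}=a/z_\varepsilon .
\]
This number depends on $\varepsilon$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:non}
If $f'>-1$ and $g'>-1$ a.e., then $C_{f,g}$ is not determined by its zero set.
\end{corollary}

\begin{proof}
We may assume that the zero set is nontrivial. Suppose that the profile \eqref{profile} is the only one. Then it equals $\bz$, and Lemma \ref{lem:ode} says that for a.e.\ $t$ one of the functions $\hf(u)=u/z$ and $\hg(v)=v/(1-z)$ has zero derivative. By the chain rule both derivatives are nonzero at almost every oblique $t$. So the oblique parameters form a null set, and $z$ is constant by \eqref{speed}. Hence $a\le z<1$, and $f'=-1$ on $(a,1)$ by Proposition \ref{prop:unique}. This contradicts the assumption.
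\end{proof}

We next give a sufficient condition in terms of the shape of the zero set. For a region $\cZ$ put $\gamma(x)=\max\{y\,;\,(x,y)\in\cZ\}$. This function is nonincreasing, and it is positive on $(0,a)$. With $\gamma'$ denoting its a.e.\ derivative, let
\[
J(x)=\int_0^x\frac{-\gamma'(s)}{\gamma(s)-s\gamma'(s)}\,ds,\qquad 0\le x\le a .
\]
The corresponding function of the transposed region is denoted by $\widetilde J$.

\begin{theorem}\label{thm:rigid}
If a region is the zero set of an RMM copula $C$, then
\begin{equation}\label{iso}
J(a)\ge a+b-1 .
\end{equation}
If equality holds, then $C$ is determined by its zero set. Its generators are then given by
\[
f(x)=\frac{x}{1-b+J(x)}-x\ \mbox{ on }(0,a),\qquad
g(y)=\frac{y}{1-a+\widetilde J(y)}-y\ \mbox{ on }(0,b),
\]
and by $f(x)=1-x$ on $[a,1]$ and $g(y)=1-y$ on $[b,1]$.
\end{theorem}

\begin{proof}
We have $\gamma(u(t)+)\le v(t)\le\gamma(u(t))$ for all $t$. For a.e.\ $t$ with $\theta(t)>0$ the function $\gamma$ is differentiable at $u(t)$, so that $v=\gamma(u)$ and $v'=\gamma'(u)u'$ there. At such points
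\[
\frac{-\gamma'(u)\,u'}{\gamma(u)-u\gamma'(u)}=\frac{(1-\theta)v}{v+(1-\theta)v/\theta}=\theta(1-\theta).
\]
By substitution, and by symmetry,
\begin{equation}\label{J}
J(u(t))=\int_{-\infty}^t\theta(1-\theta)\quad\mbox{and}\quad\widetilde J(v(t))=\int_t^\infty\theta(1-\theta).
\end{equation}

Let $z$ be any profile. Averaging the two bounds in \eqref{speed} with weights $1-\theta$ and $\theta$ gives $z'\le\theta(1-\theta)$. By \textbf{(P1)}, $z(\infty)\ge a$ and $z(-\infty)\le1-b$. So
\[
a+b-1\le z(\infty)-z(-\infty)\le\int_{\R}\theta(1-\theta)=J(a).
\]
Equality forces $z(-\infty)=1-b$, $z(\infty)=a$ and $z'=\theta(1-\theta)$ a.e. Then $z=1-b+J(u)$ and $1-z=1-a+\widetilde J(v)$. Thus the profile is unique, and the rest follows from \eqref{profile} and Proposition \ref{prop:unique}.
\end{proof}

\begin{example}\label{ex:pq}
Equality in \eqref{iso} holds for $W(x,y)=\max\{0,x+y-1\}$ and for the copulas of {\rm\cite[Example 8(a)]{KoOm}} whose two parameters add up to at most $1$.
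\end{example}

\begin{proof}
These copulas have $f^*(x)=1/\max\{x,p\}-1$ and $g^*(y)=1/\max\{y,q\}-1$, where $p,q\in[0,1)$ and $p+q\le1$. The case $p=q=0$ is $W$. Off the axes the zero set is given by $\max\{x,p\}+\max\{y,q\}\le1$. So $a=1-q$, $b=1-p$, and $\gamma(x)=1-\max\{x,p\}$ on $(0,a)$, whence $J(a)=1-p-q$.
\end{proof}

Equality in \eqref{iso} may look exceptional. Moreover, multiplying both generators by $1-\varepsilon$ and using Corollary \ref{cor:non}, we see that the copulas that are not determined by their zero sets are dense. In the sense of category, however, equality is the rule.

Let $\mathcal R$ be the set of RMM copulas with the uniform distance. By \eqref{lip} every sequence of generators has a subsequence that converges pointwise to a generator, and pointwise convergence of copulas is uniform. So $\mathcal R$ and its subspace of SRMM copulas are compact metric spaces. As in \cite{DuFeTr}, a property is called \emph{typical} if it holds on a dense $G_\delta$ set. The semicontinuity argument below follows the Baire category method for differential inclusions, which goes back to Cellina \cite{Cell}.

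\begin{theorem}\label{thm:typical}
A typical RMM copula has a nontrivial zero set with $a=b=J(1)=1$. It is therefore determined by its zero set, and its generators on $(0,1)$ are
\[
f(x)=\frac{x}{J(x)}-x\quad\mbox{and}\quad g(y)=\frac{y}{\widetilde J(y)}-y .
\]
The same holds for a typical SRMM copula.
\end{theorem}

\begin{proof}
\emph{Step 1: a dense set.} Call a generator $f$ \emph{simple} if $(0,1]$ splits into finitely many nondegenerate intervals, the pieces, on each of which $\hf$ or $f^*$ is constant, with $\hf$ constant on the first and on the last piece. Then $f>0$ on $(0,1)$ and $f^*(0+)=\infty$. The value of $f^*$ on a piece where it is constant will be called a \emph{level} of $f$. On the other pieces $f^*$ is strictly decreasing. Let $\mathcal D$ be the set of all $C_{f,g}$ with simple $f$ and $g$ such that no level of $f$ is the reciprocal of a level of $g$.

Given a generator $f$ and $n\ge2$, choose numbers $k_i$ for $0<i<n$ with $\hf(i/n)<k_i\,i/n<(1+1/n)\hf(i/n)$. In particular, $k_i>1$. Put
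\[
\hf_n(x)=\min\Big\{1,\ \min_{0<i<n}\max\{\hf(i/n),k_ix\}\Big\},\qquad 0<x\le1 .
\]
This defines a simple generator $f_n$ whose levels are among the numbers $k_i-1$. By \textbf{(G2)} and \textbf{(G3)} we have $\hf_n\ge\hf$, while $\hf_n(x)\le(1+1/n)\hf(i/n)$ for $x\le i/n$. So $f_n\to f$ pointwise. Approximate $g$ in the same way. Since the $k_i$ range over open intervals, reciprocal levels can be avoided, even when $f=g$ and we insist on $f_n=g_n$. Thus $\mathcal D$ is dense in $\mathcal R$ and contains a dense subset of the SRMM copulas.

\emph{Step 2: the zero curves in $\mathcal D$.} Let $C=C_{f,g}\in\mathcal D$. For every $x\in(0,1)$ we have $f^*(x)g^*(y)\ge1$ if $y$ is small, and symmetrically. So the zero set is nontrivial and $a=b=1$. We claim that the profile \eqref{profile} satisfies $z'=\theta(1-\theta)$ a.e.

Split $\R$ into finitely many intervals on each of which $u$ stays in one piece of $f$ and $v$ in one piece of $g$. Since $f^*(u)g^*(v)=1$, at most one of the two pieces carries a level. If the piece of $f$ does, then $z$ and $g^*(v)$ are constant. So $v$ is constant, $\theta=1$, and the claim holds. The case of a level of $g$ is symmetric. If neither piece carries a level, then $z/u$ and $(1-z)/v$ are constant. So $z'=\theta z=(1-\theta)(1-z)$, which gives $z=1-\theta$ and proves the claim. Consequently,
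\begin{equation}\label{less}
\int_{-n}^n\theta(1-\theta)=z(n)-z(-n)<1\quad\mbox{for all }n .
\end{equation}

\emph{Step 3: continuity of the zero curve at the points of $\mathcal D$.} Suppose that $C_j=C_{f_j,g_j}\in\mathcal R$ converge to $C=C_{f,g}\in\mathcal D$, and put $\Delta_j(x,y)=xy-C_j(x,y)$. Given $x,y\in(0,1)$, choose $x',y'<1$ so close to $1$ that $C$ is positive at $(x,y')$, $(x',y)$ and $(x',y')$. For large $j$ the same is true of $C_j$. Since $f(x')g(y')>0$, we get
\begin{equation}\label{conv}
f_j(x)g_j(y)=\frac{\Delta_j(x,y')\,\Delta_j(x',y)}{\Delta_j(x',y')}\longrightarrow f(x)g(y).
\end{equation}
Fix $t$ and take $r\ne1$ close to $1$. The product $f^*(ru(t))g^*(rv(t))$ is greater than $1$ if $r<1$ and smaller than $1$ if $r>1$, because equality would produce reciprocal levels. By \eqref{conv} the same strict inequalities hold for $f_j,g_j$ when $j$ is large. So $\cZ(C_j)$ is eventually nontrivial, and its zero curve satisfies $u_j(t)\to u(t)$ and $v_j(t)\to v(t)$ for every $t$.

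It follows that $a_j\to1$ and $b_j\to1$. Also $\int_s^t\theta_j=\ln(u_j(t)/u_j(s))\to\int_s^t\theta$ for all $s<t$. As $0\le\theta_j\le1$, we have $\theta_j\to\theta$ weakly in $L^2[-n,n]$. The norm is weakly lower semicontinuous, so
\begin{equation}\label{usc}
\limsup_{j\to\infty}\int_{-n}^n\theta_j(1-\theta_j)\le\int_{-n}^n\theta(1-\theta).
\end{equation}

\emph{Step 4: conclusion.} Let $\mathcal G_n$ be the interior in $\mathcal R$ of the set of copulas that have a nontrivial zero set with $a,b>1-1/n$ and $\int_{-n}^n\theta(1-\theta)<1$. By Step 3, \eqref{less} and \eqref{usc}, it contains $\mathcal D$. So $\mathcal G=\bigcap_n\mathcal G_n$ is a dense $G_\delta$ set in $\mathcal R$, and its trace on the SRMM copulas is a dense $G_\delta$ set there. On $\mathcal G$ we have $a=b=1$, and $J(1)\le1$ by \eqref{J}. Theorem \ref{thm:rigid} now gives $J(1)=1$ and the remaining assertions.
\end{proof}

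Even when the zero set does not determine the copula, its area alone restricts the singular component.

\begin{theorem}\label{thm:area}
There is an RMM copula whose singular component has mass $m$ and whose zero set has area $\lambda$ if and only if $0\le m\le1$ and
\begin{equation}\label{area}
\frac m2\le\lambda\le\frac12-\frac{(1-m)^2}{4}.
\end{equation}
\end{theorem}

\begin{proof}
Off the zero curve, $C_{f,g}$ is locally on $(0,1)^2$ either $0$ or $xy-f(x)g(y)$, with locally Lipschitz $f$ and $g$. So $m=\lambda=0$ if the zero set is trivial, and otherwise $m$ is the mass of $\Gamma$ (cf.\ \cite[Theorem 13]{KoOm}). Up to countably many vertical segments, which carry no mass, $\Gamma$ is the graph of $\gamma$ over $(0,a)$. For a.e.\ $x\in(0,a)$ the conditional d.f.\ of the second coordinate is $0$ for $y<\gamma(x)$ and $y-f'(x)g(y)$ for $y>\gamma(x)$. Since $f^*(x)g^*(\gamma(x))=1$, its jump at $\gamma(x)$ equals $-x\gamma(x)(\ln f^*)'(x)$.

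Let $z$ and $\ell$ be as in Lemma \ref{lem:to}, and put $A=u/z$ and $B=v/(1-z)$. These functions take values in $(0,1]$, $A$ is nondecreasing and $B$ is nonincreasing. The substitution $x=u(t)$ and the formula for the area of a sector give
\[
m=\int_\R uv\,\ell'=\int_\R AB\,z'\quad\mbox{and}\quad 2\lambda=\int_\R(u'v-uv')=\int_\R uv .
\]
Since $\ln A-\ln B=t-\ell$, it follows that
\[
2\lambda-m=\int_\R z(1-z)(A'B-AB')\ge0 ,
\]
which is the first inequality in \eqref{area}.

For the second one take independent random variables $\xi,\eta$ in $[-\infty,\infty]$ with $P(\xi\le t)=A(t)$ and $P(\eta>t)=B(t)$, and extend $z$ to $\pm\infty$ by its limits. Put $D=\max\{0,z(\eta)-z(\xi)\}$. By Fubini's theorem $m=E[D]$. Using $p(1-p)+q(1-q)\le\frac12(1-(q-p)^2)$ and Jensen's inequality, we obtain
\begin{align*}
2\lambda-m&\le E\Big[\big(z(\xi)(1-z(\xi))+z(\eta)(1-z(\eta))\big)\mathbf 1_{\{\xi\le\eta\}}\Big]\\
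&\le\frac{1-E[D^2]}2\le\frac{1-m^2}2 ,
\end{align*}
as required.

The copula of Example \ref{ex:pq} with $p=q\in[0,\frac12]$ has $m=1-2p$ and $\lambda=\frac12-p^2$. So the whole parabolic arc in \eqref{area} is attained. For $0<r\le1$ replace its generator $f$ by the generator that equals $rf(x/r)$ on $[0,r]$ and $0$ on $[r,1]$. The new copula is $r^2C(x/r,y/r)$ on $[0,r]^2$ and $xy$ elsewhere, so $(m,\lambda)$ is multiplied by $r^2$. The set \eqref{area} is the union of the segments joining the origin to the parabolic arc, and the origin is attained by the product copula.
\end{proof}

In particular, an RMM copula whose zero set has area greater than $\frac14$ has a nonzero singular component, and $\frac14$ is best possible. The case $m=1$ recovers the fact that $W$ is the only fully singular RMM copula \cite[Proposition 15]{KoOm}.

\section{Statistical aspects of zero sets}\label{sec:stat}

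We now return to the model \eqref{model}. The shocks are independent and $Z_3$ is real valued. We allow $Z_1$ to take the value $-\infty$ and $Z_2$ the value $+\infty$, meaning that the idiosyncratic shock has no effect. If $H_i$ is the d.f.\ of $Z_i$, then the margins are given by
\begin{equation}\label{margins}
F=H_1H_3\quad\mbox{and}\quad1-G=(1-H_2)(1-H_3).
\end{equation}
In the language of stochastic orders \cite{ShSh}, $Z_3$ lies above $X_2$ in the hazard rate order and below $X_1$ in the reversed hazard rate order. Clearly $F\le G$. So the representations in \cite[Theorems 18 and 19]{KoOm}, which are stated there for arbitrary margins, have to be read with a compatibility assumption. The next theorem says exactly which margins are possible. No continuity is assumed.

\begin{theorem}\label{thm:margins}
Two d.f.'s $F$ and $G$ on $\R$ are the margins of a model \eqref{model} if and only if
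\begin{equation}\label{FG}
\sum_{i=0}^{2k}(-1)^iw_i\big(G(t_i)-F(t_i)\big)\ge0
\end{equation}
for all $k\ge0$ and all $t_0\le\dots\le t_{2k}$ in $T=\{t\,;\,F(t)>0,\ G(t)<1\}$. Here the $w_i$ are given by \eqref{weights} with $u=F$ and $v=1-G$.
\end{theorem}

\begin{proof}
If $T$ is empty, then $c=\inf\{t\,;\,F(t)>0\}$ is finite and $G(c)=1$. So we may take $Z_3=c$, $H_1=F$ and $H_2=G$. Assume now that the interval $T$ is nonempty. In any model $H_3$ is a profile of $(F,1-G)$ on $T$ by \eqref{margins}, so \eqref{FG} is necessary by Lemma \ref{lem:chain}.

Conversely, \eqref{FG} and Lemma \ref{lem:chain} provide a profile $z$ on $T$. Put $A=F/z$ and $B=(1-G)/(1-z)$ on $T$, and let $c=\inf_Tz<1$ and $d=\sup_Tz>0$. To the left of $T$, where $F=0$, put
\[
z=\min\{G,c\},\qquad A=0,\qquad B=\min\Big\{1,\frac{1-G}{1-c}\Big\}.
\]
To the right of $T$, where $G=1$, put
\[
z=\max\{F,d\},\qquad A=\min\Big\{1,\frac Fd\Big\},\qquad B=0 .
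\]
Then $A,B,z$ map $\R$ to $[0,1]$, $z$ is nondecreasing, $F=Az$, and $1-G=B(1-z)$. If $r$ lies to the left of $T$ and $s\le t$ lie in $T$, then $B(t)\le B(s)\le(1-G(r))/(1-z(s))$. Taking the infimum over $s$ gives $B(t)\le B(r)$. So $B$ is nonincreasing on $\R$, and similarly $A$ is nondecreasing.

Let $H_1,H_2,H_3$ be the right-continuous versions of $A$, $1-B$ and $z$. They satisfy \eqref{margins}. Hence $H_1$ and $H_3$ tend to $1$ at $+\infty$, while $H_2$ and $H_3$ tend to $0$ at $-\infty$. So they are d.f.'s of shocks of the permitted kind.
\end{proof}

The case $k=0$ of \eqref{FG} is the usual stochastic order. No finite range of $k$ is sufficient. To see this, let $(F,1-G)$ run continuously from $(0,1)$ down the vertical axis, along the zero curve of Example \ref{ex:steps}, and along the horizontal axis to $(1,0)$. The case $k=1$ already excludes familiar distributions.

\begin{example}
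Two distinct translates of the Cauchy distribution are stochastically ordered, but they are never the margins of a model \eqref{model}.
\end{example}

\begin{proof}
By \eqref{alt}, condition \eqref{FG} for $k=1$ reads
\[
F(t_1)\,\frac{G(t_0)}{F(t_0)}+(1-G(t_1))\,\frac{1-F(t_2)}{1-G(t_2)}\ge1 .
\]
Both quotients tend to $1$ as $t_0\to-\infty$ and $t_2\to\infty$, so that $F\ge G$. Together with $F\le G$ this gives $F=G$.
\end{proof}

We close with the counterpart of Theorems \ref{thm:rigid} and \ref{thm:typical}. It is stated on the real line, and the case of positive lifetimes follows by taking logarithms.

\begin{theorem}\label{thm:ident}
Suppose that the shocks in \eqref{model} are real valued with pairwise mutually singular laws, and that $F>0$ and $G<1$ on $\R$. Then every model \eqref{model} with the margins $F$ and $G$ has the same three shock distributions, and hence the same joint law. The assumptions hold for a typical triple of probability laws on $\R$ in the topology of weak convergence.
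\end{theorem}

\begin{proof}
Consider the given model and any other one with the same margins. Choose a finite measure $\rho$ on $\R$ that dominates the restrictions to $\R$ of all six laws. For either model let $h_i$ be the $\rho$-density of $Z_i$, and denote left limits by a superscript minus. The densities of $X_1$ and $X_2$ are
\[
p=H_1^-h_3+H_3h_1\quad\mbox{and}\quad q=(1-H_2^-)h_3+(1-H_3)h_2 .
\]
By \eqref{margins} we get
\begin{equation}\label{two}
F^-h_3\le H_3^-\,p\quad\mbox{and}\quad(1-G^-)h_3\le(1-H_3^-)\,q .
\end{equation}
Since $F^->0$ and $G^-<1$, we have $h_3=0$ where $pq=0$. Elsewhere we divide the inequalities by $p$ and $q$, respectively, and add them. This gives
\[
h_3\le h:=\frac{pq}{F^-q+(1-G^-)p}\qquad\rho\mbox{-a.e.},
\]
where $h=0$ if $pq=0$. The function $h$ depends only on the margins.

In the given model at most one of $h_1,h_2,h_3$ is positive at $\rho$-almost every point. Where $h_3>0$, both relations \eqref{two} are equalities, so $h_3=h$. Where $h_3=0$, we have $pq=0$, so again $h_3=h$. Thus $h$ is a probability density. The density of the exogenous shock of the other model is at most $h$, so it equals $h$. Both models therefore have the same $H_3$. As $0<F\le H_3\le G<1$, the equations \eqref{margins} determine $H_1$ and $H_2$.

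For the last assertion consider the triples of pairwise mutually singular laws each of which charges $(n,\infty)$ and $(-\infty,-n)$ for all $n$. They satisfy the assumptions. The mass of an open set and the total variation distance are lower semicontinuous under weak convergence, and two laws are mutually singular exactly when their distance is maximal. So these triples form a $G_\delta$ set. It is dense, since any three laws can be approximated by discrete laws whose sets of atoms are disjoint and unbounded in both directions.
\end{proof}

\end{document}
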